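# The Limits of Geometric Variance Reduction in Markov Chains. Minimax Thresholds for Value Function and Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential control variates estimate a discounted value function from $N$ trajectories with variance $O(\rho^N)$, $\rho<1$, when this function lies in a known approximation space (Munos, 2005). We study how far this extends. Our lower bounds apply to all algorithms that make $N$ adaptive walks and see the exact transition probabilities at the states they visit. The worst case is taken over finite chains of any size and over approximation spaces of a fixed, large enough dimension.

Consider the value $\sum_t w_tP^tr$ for general weights $w$ that decay sufficiently fast, and suppose that $m$ weighted values of our choice are representable. Under a unit-variance normalization of the rewards, the minimax mean squared error is $(\sigma^2+o(1))/N$ for an explicit $\sigma^2$, and it is geometric when $\sigma=0$. The infimum of $\sigma^2$ over all choices is exactly the sum of the squared *Hankel singular values* of $w$ after the $m$-th. For a finite horizon, representability of the value function itself gains less than a factor of three.

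For the discounted gradient in $d$ parameters, with bounded rewards and scores, geometric convergence requires exactly $d+1$ approximations. With $1\le m\le d$ approximations, even of arbitrary continuous statistics of the future, the best error has order $(d+1-m)(1-\gamma)^{-3}/N$. We also show that approximation errors of the value function and of the gradient enter the minimax error additively.

## Introduction

Let $P$ be the transition matrix of a Markov chain $(x_t)_{t\ge0}$ on a finite set $\mathcal X$, and let $r:\mathcal X\to\mathbb R$ be a reward. A sequence of weights $w=(w_t)_{t\geq 0}$ defines the value function

$$V_w(x)=\mathbb E\Big[\sum_{t\ge0}w_t\,r(x_t)\,\Big|\,x_0=x\Big].\tag{1}$$

Examples are the discounted sum $w_t=\gamma^t$ and the finite-horizon sum $w_t=\mathbf 1_{t\le T}$.

Adaptive Monte Carlo methods can converge geometrically (Halton, 1994; Kollman et al., 1999; Gobet and Maire, 2005). Munos (2005) obtained this rate for a value function that solves a linear system $\mathcal LV=r$ and is **representable**, meaning that it lies in a given finite-dimensional space. His algorithm evaluates $\mathcal L$ along trajectories. In the discounted case $\mathcal L=I-\gamma P$, so only the rows of $P$ at visited states are needed. For the gradient of $V$ with respect to a parameter of $P$, he obtained the same rate from two approximations, up to a threshold involving both approximation errors.

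This leaves two questions. The finite-horizon sum is among the functionals that Munos lists, but its operator $(I+P+\dots+P^T)^{-1}$ cannot be evaluated from one row. Which weights allow geometric convergence from local information, and what is the best variance for the others? And does the gradient really need both approximations?

We answer these questions in the following model. The algorithm knows $\mathcal X$, $r$, a target state $x^\star$, and a linear space $\mathcal F$ of functions on $\mathcal X$ of dimension at most $J$. It does not know $P$.

- **Inspecting** a state $x$ with **look-ahead** $k\geq1$ reveals the row $P(y,\cdot)$ of every state $y$ reachable from $x$ in at most $k-1$ steps. Munos's discounted algorithm has $k=1$.
- A **walk** starts at any state, follows transitions of positive probability, and inspects every state on its way. It may be infinite. Successors may be chosen by any rule, so importance sampling and stratification are allowed.

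The algorithm makes $N$ walks, adaptively and possibly at random. It then returns an estimate at $x^\star$, which may be biased. For a given class of chains, we write $R_N$ for the **minimax mean squared error**, maximized over the known data $(\mathcal X,x^\star,r,\mathcal F)$. Thus our upper bounds do not depend on $|\mathcal X|$, and the chains in our lower bounds grow with $N$. Constants $C$, $\rho<1$ and those in $O(\cdot)$ depend only on the parameters that define the class.

Theorem 1 gives $\lim NR_N$ exactly when $m$ weighted values are representable and the rewards are normalized. Theorem 2 counts the approximations needed for a discounted gradient. Theorem 3 shows that neither of the two errors in Munos's threshold can be removed.

Earlier lower bounds for value and gradient estimation include the Cramér–Rao bounds of Jiang and Li (2016), Huang and Jiang (2020) and Kallus and Uehara (2020). These measure the noise of an environment that can only be sampled. They vanish for a deterministic environment with a fixed initial state under a known random policy, and all our hard chains are of this kind. Huang and Jiang also observe that their estimator, which approximates both values and gradients, reaches zero variance where earlier estimators do not. Our bounds concern all estimators.

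The link between Hankel rank and finite linear recursions goes back to Kronecker (see Peller, 2003). Closest to our rank condition, Xu (2026) shows that the Hankel rank of $w$ is the least dimension of a continuous autonomous recursion that evaluates deterministic reward streams exactly. Rowland et al. (2019) study which statistics of the return satisfy closed Bellman equations. These results concern exact recursions. Our contribution is the statistical cost, with its exact constant, of having too few approximations for one. Learning several value functions at once has been proposed for finite horizons (De Asis et al., 2020) and for hyperbolic discounting (Fedus et al., 2019).

Our upper bounds use approximating martingales (Henderson and Glynn, 2002) within Munos's iteration. The use of the Borsuk–Ulam theorem against nonlinear statistics is borrowed from the theory of nonlinear widths (DeVore et al., 1989).

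## Value function estimation

All weight sequences $g$ are assumed to satisfy $\sum_t|g_t|<\infty$ and $\sum_t t g_t^2<\infty$. We write $\|\cdot\|$ for the $\ell^2$ norm and $S$ for the shift, $(Sg)_t=g_{t+1}$. Note that $\sum_{t\ge1}\|S^tg\|^2=\sum_t tg_t^2$.

Fix target weights $w$ and auxiliary weights $g^1,\dots,g^m$. Write $\mathrm{Var}_x(f)$ for the variance of $f(y)$ when $y\sim P(x,\cdot)$. We consider the chains such that

$$V_{g^1},\dots,V_{g^m}\in\mathcal F\qquad\text{and}\qquad\sum_{s\ge0}\mathrm{Var}_x(P^sr)\le1\ \text{ for all }x.\tag{2}$$

Munos's representability hypothesis is the case $m=1$, $g^1=w$. The second condition fixes the scale of the rewards. For an irreducible aperiodic chain, the stationary average of its left side telescopes to the stationary variance of $r$.

### Approximation operator

Take a basis $(\psi_i)$ of $\mathcal F$, and choose $\dim\mathcal F$ representative states $(x^j)$ that maximize $|\det(\psi_i(x^j))|$. Let $\phi_j\in\mathcal F$ equal $1$ at $x^j$ and $0$ at the other representative states. Cramer's rule gives $\|\phi_j\|_\infty\le1$. Hence the operator $\mathcal AW=\sum_jW(x^j)\phi_j$ is the identity on $\mathcal F$ and satisfies

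$$\|\mathcal AW\|_\infty\le\sum_j|W(x^j)|.\tag{3}$$

### The algorithm

Define

$$\mathcal U=\mathrm{span}\{S^jg^i:\ 1\le j\le k,\ 1\le i\le m\},$$

and let $\Pi$ be the orthogonal projection onto $\mathcal U$. For $u=S^jg^i$ with $1\le j\le k$, we have

$$P^kV_u=P^{k-j}\Big(V_{g^i}-\sum_{s<j}g^i_sP^sr\Big).\tag{4}$$

Suppose we hold approximations $\widehat V_i$ of the $V_{g^i}$. Choose a basis of $\mathcal U$ among the $S^jg^i$. For $u$ in this basis, let $Q_u$ be the right side of (4) with $\widehat V_i$ in place of $V_{g^i}$. Extend $u\mapsto Q_u$ linearly to $\mathcal U$.

For weights $h$ and a trajectory of the chain, set

$$W_t=\sum_{s<k}h_{t+s}P^sr+Q_{\Pi S^{t+k}h},$$

$$Y_h=\sum_{t\ge0}h_t\,r(x_t)-\sum_{t\ge1}\big[W_t(x_t)-PW_t(x_{t-1})\big].\tag{5}$$

Only powers of $P$ up to $P^k$ are applied to known functions, so one walk suffices to compute $Y_h$. The algorithm has three steps.

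- **Initialization.** Average the plain returns $\sum_tg^i_tr(x_t)$ over $M$ trajectories from each representative state. Apply $\mathcal A$ to the averages to obtain $\widehat V_i$.
- **Sequential stages (possibly none).** Repeat the previous step with fresh trajectories, replacing the plain returns by $Y_{g^i}$ built from the current approximations.
- **Output.** Average $Y_w$ over fresh trajectories from $x^\star$.

### The minimax error

**Theorem 1.** *Let $J\ge2m$, and define*

$$\sigma^2=\sum_{t>k}\mathrm{dist}(S^tw,\mathcal U)^2 .$$

*For the estimation of $V_w(x^\star)$ over the class (2), with look-ahead $k$,*

$$\frac{\sigma^2}{(\sqrt N+\pi)^2}\ \le\ R_N\ \le\ \frac{\sigma^2}{N}+O(N^{-3/2}).$$

*The lower bound holds for every $N\ge1$. If $\sigma=0$, and either $k=1$ or $S\mathcal U\subseteq\mathcal U$, then $R_N=O(\rho^N)$.*

For $k=1$ there is therefore no intermediate regime: the error is either geometric or of order exactly $1/N$.

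We can also optimize over the functions to be approximated. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of the Hankel matrix $\Gamma=(w_{i+j+k+1})_{i,j\ge0}$.

**Corollary 1.** *In the setting of Theorem 1, some choice of $g^1,\dots,g^m$ gives geometric convergence if and only if $mk\ge\operatorname{rank}\Gamma$. Every choice has $\lim_N NR_N\ge\sum_{i>mk}\lambda_i^2$. For $k=1$,*

$$\inf_{g^1,\dots,g^m}\ \lim_{N\to\infty}NR_N=\sum_{i>m}\lambda_i^2 .$$

### Examples

**The discounted case.** With $m=k=1$, geometric convergence is possible exactly when $\operatorname{rank}\Gamma\le1$. This means that $(w_t)_{t\ge2}$ is a geometric sequence. Apart from the first two weights, discounting is thus the only case in which one weighted value and one row per state suffice.

**Finite horizon.** Let $w_t=\mathbf 1_{t\le T}$, $k\le T$ and $n=T+1-k$. The nonzero sequences $S^tw$ with $t>k$ are the indicators of the first $l$ coordinates, for $1\le l<n$. With no approximation, $\sigma^2=n(n-1)/2$.

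Now suppose that $V_w$ is representable. Then $\mathcal U$ is spanned by the indicator of the first $n$ coordinates and by unit vectors beyond them, so

$$\sigma^2=\sum_{l=1}^{n-1}\Big(l-\frac{l^2}{n}\Big)=\frac{n^2-1}{6}.$$

For $k<T$, exact representability of the target gains only the factor $3n/(n+1)<3$.

For $k=1$, the nonzero block of $\Gamma$ is a triangular matrix of ones of size $T-1$, up to the order of its rows. Its singular values are classical, and the best constant with $m$ approximations is

$$\sum_{i=m+1}^{T-1}\frac{1}{4\sin^2\frac{(2i-1)\pi}{4T-2}} .$$

This is asymptotic to $T^2/(\pi^2m)$ when $m\to\infty$ and $m/T\to0$. Geometric convergence needs $T-1$ approximations.

**Power-law discounting.** Let $w_t=(1+t)^{-\beta}$ with $\beta>1$. These weights are the moments of a positive density on $(0,1)$, so $\Gamma$ has infinite rank. No finite $m$ and $k$ improve on the rate $1/N$.

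**Remark 1.** *These examples do not contradict Munos's theorem, whose algorithm takes the evaluation of $\mathcal L$ as given. They show that, outside the rank condition, no other algorithm can make up for the lack of this evaluation.*

## Gradient estimation

Now let $w_t=\gamma^t$ with $1/2\le\gamma<1$, and write $V=V_w$ and $H=1/(1-\gamma)$. The matrix $P$ depends on $\alpha\in\mathbb R^d$. We estimate $Z(x^\star)$ in Euclidean norm, where $Z=(Z_1,\dots,Z_d)=\nabla_\alpha V$ at $\alpha=0$. Throughout this section we assume

$$|r|\le1,\qquad|\partial_{\alpha_a}P(x,y)|\le P(x,y)\quad\text{for all }a,x,y.\tag{6}$$

An inspection also reveals the scores $\ell(x,y)=\nabla_\alpha\log P(x,y)$ of the rows it shows.

A **statistic** is a weakly continuous real function of the law of the sequence $(r(x_t),\ell(x_t,x_{t+1}))_{t\ge0}$ in the compact space $([-1,1]^{d+1})^{\mathbb N}$. By varying $x_0$, it defines a function on $\mathcal X$. We call a statistic **linear** if it is the expectation of a continuous function of the sequence. The value $V$, each $Z_a$, and the moments of the return are linear statistics. The variance of the return is a nonlinear one.

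### The algorithm

We use the estimators of Munos (2005). Fix a coordinate $a$, write $\partial=\partial_{\alpha_a}$ and $\mathcal L=I-\gamma P$, and let $\Lambda_t=\sum_{s<t}\ell_a(x_s,x_{s+1})$. Given approximations $\widehat V$ and $\widehat Z_a$, one trajectory yields

$$Y^V=\widehat V(x_0)+\sum_{t\ge0}\gamma^t(r-\mathcal L\widehat V)(x_t),$$

$$Y^Z=\widehat Z_a(x_0)+\sum_{t\ge0}\gamma^t\big[\Lambda_t\,(r-\mathcal L\widehat V)(x_t)-(\partial\mathcal L\,\widehat V+\mathcal L\widehat Z_a)(x_t)\big].$$

We start from zero approximations, for which these are the plain Monte Carlo and likelihood ratio estimators. A stage averages them over $M$ fresh trajectories from each representative state and applies $\mathcal A$. The output averages $Y^Z$ over fresh trajectories from $x^\star$.

### The number of approximations

**Theorem 2.** *Fix $m$ statistics. Let $R_N$ refer to the chains that satisfy (6) and for which these statistics belong to $\mathcal F$, with look-ahead $k=1$.*

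*(i) Let $1\le m\le d$. Assume $J\ge m+2\sqrt H$, or assume that the statistics are linear and $J\ge2m$. Then, for every $N\geq1$,*

$$R_N\ge2^{-18}\,\frac{(d+1-m)H^3}{(\sqrt N+\pi)^2}.$$

*If the statistics are linear combinations of $V,Z_1,\dots,Z_d$, this bound holds for every look-ahead $k$ after multiplication by $\gamma^{2(k-1)}$.*

*(ii) Let $1\le m\le d+1$. For the statistics $V,Z_1,\dots,Z_{m-1}$,*

$$R_N\le\frac{2(d+1-m)H^3}{N}+O(\rho^N).$$

For $d=1$, Munos's two approximations are therefore necessary. With a single one, no algorithm improves on the worst-case error of the plain likelihood ratio method by more than an absolute constant. Moreover, no finite look-ahead allows one of $V,Z_1,\dots,Z_d$ to be dropped.

### The threshold

**Theorem 3.** *Let $d=k=1$, $J\ge4$ and $\varepsilon_V,\varepsilon_Z\in[0,1]$. Let $R_N$ refer to the chains that satisfy (6) and for which $V$ and $Z$ are within $\varepsilon_V$ and $\varepsilon_Z$ of $\mathcal F$ in the supremum norm. Put $\Delta=H^2\varepsilon_V^2+H\varepsilon_Z^2$. Then*

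$$R_N\ge2^{-28}\frac{\Delta}{(\sqrt N+\pi)^2}\quad\text{for all }N\ge1,\qquad\limsup_{N\to\infty}NR_N\le2(J+1)^2\Delta .$$

For fixed $J$ the two bounds have the same order. In particular, no estimator has a threshold governed by the product of the two errors.

## Conclusion

For normalized weighted sums of rewards, the rank of a Hankel matrix decides how many weighted values and how much look-ahead geometric variance reduction requires. With one-step look-ahead, its singular values give the exact cost of having fewer approximations. For discounted gradients, Munos's construction uses the least possible number of approximations, and its threshold must involve both errors.

These are worst-case results over chains of unbounded size. We have not determined the sharp constants in Theorems 2 and 3, or the dependence on $J$ in Theorem 3. For $k>1$, the best auxiliary weights remain open, as does the exact rate when $\sigma=0$ and $\mathcal U$ is not shift-invariant.

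## Proof of Theorem 1

### Upper bounds

We have $V_h=h_0r+PV_{Sh}$ and $\|V_{S^th}\|_\infty\to0$. Telescoping gives

$$\sum_{t\ge0}h_tr(x_t)=V_h(x_0)+\sum_{t\ge1}\big[V_{S^th}(x_t)-PV_{S^th}(x_{t-1})\big].$$

For fixed functions $W_t$, the error $Y_h-V_h(x_0)$ is thus a sum of martingale differences. Its second moment is

$$\sum_{t\ge1}\mathbb E\,\mathrm{Var}_{x_{t-1}}(V_{S^th}-W_t).\tag{7}$$

Whenever (7) is finite, the series (5) converges almost surely and $Y_h$ is unbiased.

By Minkowski's inequality, Cauchy–Schwarz and (2), for all weights $v$ and all $j\ge0$,

$$\mathrm{Var}_x(P^jV_v)\le\Big(\sum_s|v_s|\sqrt{\mathrm{Var}_x(P^{j+s}r)}\Big)^2\le\|v\|^2 .\tag{8}$$

Taking $W_t=0$ in (7), a plain return with weights $h$ has variance at most $\sum_tth_t^2$. Let $\delta=\max_i\|\widehat V_i-V_{g^i}\|_\infty$. By (3), the initialization gives unbiased approximations with $\mathbb E\delta^2\le C/M$.

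Now take the $W_t$ of the algorithm, and put $u_t=\Pi S^{t+k}h$. Then

$$V_{S^th}-W_t=P^kV_{(I-\Pi)S^{t+k}h}+\big(P^kV_{u_t}-Q_{u_t}\big).$$

By (4), the term in parentheses is linear in the errors $V_{g^i}-\widehat V_i$, and its supremum norm is at most $C\|u_t\|\delta\le C\|S^{t+k}h\|\delta$. Suppose that the $\widehat V_i$ are unbiased and independent of the trajectory. Then this term has mean zero, so the cross terms in (7) vanish on averaging over the $\widehat V_i$. Using (8), we obtain for every starting state

$$\mathbb E\big(Y_h-V_h(x_0)\big)^2\le\sum_{t>k}\mathrm{dist}(S^th,\mathcal U)^2+C\,\mathbb E\delta^2,\qquad h\in\{w,g^1,\dots,g^m\}.\tag{9}$$

Take $M=\lceil\sqrt N\rceil$, use no sequential stage, and spend $N-JM$ trajectories on the output. Given the initialization, the copies of $Y_w$ are independent and unbiased. Hence, for large $N$,

$$R_N\le\frac{\sigma^2+C/M}{N-JM}=\frac{\sigma^2}{N}+O(N^{-3/2}).$$

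Suppose next that $\sigma=0$ and $S\mathcal U\subseteq\mathcal U$. Then $S^tg^i\in\mathcal U$ for all $t\ge1$, so the sum in (9) vanishes for $w$ and for every $g^i$. A sequential stage preserves unbiasedness. By (3) and (9), it multiplies $\mathbb E\delta^2$ by at most $C/M$. Fix $M$ so that this factor is at most $1/2$. Each stage costs at most $JM$ trajectories. Running as many stages as the budget allows, with one trajectory kept for the output, gives $R_N=O(\rho^N)$.

Finally, suppose that $\sigma=0$ and $k=1$. The space $\mathcal U'=\mathrm{span}\{S^tw:t\ge2\}$ is shift-invariant and lies in $\mathcal U=S\,\mathrm{span}\{g^i\}$. Replace the $g^i$ by linear combinations of them whose shifts span $\mathcal U'$. The new values still belong to $\mathcal F$, and the previous case applies.

### A sampling lemma

All our lower bounds reduce to the following problem.

**Lemma 1.** *Let $c_1,\dots,c_D$ be rationals with $0<\sum_tc_t^2\le1$. For every $N\ge1$ and $\eta>0$ there is an integer $B$ with the following property. Consider tables $b_1,\dots,b_D\in\{-1,1\}^B$ whose means are $c_1\theta,\dots,c_D\theta$ for some $\theta\in[-1,1]$. Any adaptive randomized estimator that reads at most $N$ entries of each table satisfies, for some such tables,*

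$$\mathbb E(\widehat\theta-\theta)^2\ge(\sqrt N+\pi)^{-2}-\eta .$$

*Proof.* We may assume $|\widehat\theta|\le1$. For $\kappa\in(0,1)$, draw $\vartheta$ from the density $\kappa^{-1}\cos^2(\pi\vartheta/(2\kappa))$ on $[-\kappa,\kappa]$. This density has Fisher information $\pi^2/\kappa^2$.

First suppose that we observe, independently for each $t$, $N$ independent signs of mean $c_t\vartheta$. Their Fisher information is

$$N\sum_t\frac{c_t^2}{1-c_t^2\vartheta^2}\le\frac N{1-\kappa^2}.$$

The van Trees inequality (Gill and Levit, 1995) states that the Bayes squared error is at least the reciprocal of the sum of the expected Fisher information of the data and that of the prior. With $\kappa^2=\pi/(\sqrt N+\pi)$, this gives the lower bound

$$\Big(\frac N{1-\kappa^2}+\frac{\pi^2}{\kappa^2}\Big)^{-1}=(\sqrt N+\pi)^{-2}.$$

Now let $\nu$ be a common denominator of the $c_t$, and let $B=2\nu n$ with $n\geq N$. Let $\theta$ be $\vartheta$ rounded toward zero to a multiple of $1/n$. Each $B(1+c_t\theta)/2$ is an integer. Given $\theta$, draw the tables independently and uniformly among those with the required means.

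By exchangeability, the successive new entries read in a table can be generated in advance, as a sample of size $N$ without replacement. The estimator is then a randomized function of these $D$ samples. Given $\vartheta$, their joint law is within total variation distance $D(N^2/B+N/n)$ of the independent signs above. Also $|\theta-\vartheta|\le1/n$, and the loss is bounded. So, uniformly over estimators, the two Bayes errors differ by at most $\eta$ when $n$ is large. ∎

### Lower bound

Assume $\sigma>0$. Finitely supported sequences are dense in $\mathcal U^\perp$. Indeed, one can truncate an element of $\mathcal U^\perp$ and restore orthogonality with a small combination of fixed, finitely supported sequences dual to a basis of $\mathcal U$.

We can therefore choose $D$, finitely supported $y_1,\dots,y_D\in\mathcal U^\perp$ with $\|y_t\|\le1$, and rationals $c_t$ with $\sum c_t^2\le1$, such that

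$$\sigma'=\sum_{t=1}^Dc_t\langle S^{t+k}w,y_t\rangle$$

is positive and as close to $\sigma$ as we wish. Put $y_t(s)=0$ for $s<0$, and let $s_0$ be such that all $y_t(s)$ vanish for $s\ge s_0$. Take tables as in Lemma 1.

**The chain.** At each time $t\in\{1,\dots,D\}$, the chain draws a uniform index $i_t\in\{1,\dots,B\}$ and records it. At time $t+k$ it records the sign $\xi_t=b_t(i_t)$. The states at time $n$ are all the tuples

$$x=\big(n,\ (i_t)_{t\le n},\ (\xi_t)_{t\le n-k}\big),$$

with $t$ restricted to $\{1,\dots,D\}$, whether or not the recorded signs agree with the tables. The target $x^\star$ is the state at time $0$. The reward is

$$r(x)=\sum_{t\le n-k}\xi_t\,y_t(n-t-k).$$

States at time $D+k+s_0$ have zero reward, and we make them absorbing. Neither $\mathcal X$ nor $r$ depends on the tables.

**The chain satisfies (2).** For a state $x$ at time $n$, the conditional mean of the $t$-th sign is

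$$\bar\xi_t(x)=\begin{cases}\xi_t,&t\le n-k,\\ b_t(i_t),&n-k<t\le n,\\ c_t\theta,&t>n.\end{cases}$$

It follows that

$$P^sr(x)=\sum_t\bar\xi_t(x)\,y_t(n+s-t-k).\tag{10}$$

In a transition into time $n\le D$, only $\bar\xi_n$ is random. The sum in (2) is therefore at most $\sum_sy_n(s-k)^2\le1$. Later transitions are deterministic.

By (10), the coefficient of $\bar\xi_t(x)$ in $V_g(x)$ is $\sum_sg_s\,y_t(n+s-t-k)$. When $n-k<t\le n$, it equals $\langle S^jg,y_t\rangle$ with $j=t+k-n\in\{1,\dots,k\}$. This vanishes for $g=g^i$. Hence $V_{g^i}=f_i+\theta f_i'$, where the functions $f_i,f_i'$ do not depend on the tables. We take $\mathcal F$ to be the span of these $2m$ functions.

**A walk reads at most one entry of each table.** The row of a state at time $n'$ depends on the tables only through $b_t(i_t)$ for $t=n'+1-k$, if this $t$ lies in $\{1,\dots,D\}$. An inspection at time $n$ shows rows at times $n'\le n+k-1$. It therefore involves only indices $i_t$ with $t\le n$, which are already recorded in the inspected state. Recorded indices never change along a walk. Any algorithm with $N$ walks can thus be simulated by reading at most $N$ entries of each table.

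Finally, (10) gives $V_w(x^\star)=\sigma'\theta$. Lemma 1 yields $R_N\ge\sigma'^2\big((\sqrt N+\pi)^{-2}-\eta\big)$. Let $\eta\to0$ and $\sigma'\to\sigma$. ∎

## Proof of Corollary 1

The rows of $\Gamma$ are the sequences $S^tw$ with $t>k$. So $\Gamma$ is Hilbert–Schmidt and $\sigma^2=\|\Gamma(I-\Pi)\|_{\mathrm{HS}}^2$. By the Schmidt–Eckart–Young theorem, the minimum of this quantity over orthogonal projections of rank at most $p$ is $\sum_{i>p}\lambda_i^2$. Since $\dim\mathcal U\le mk$, we obtain the stated lower bound. It is positive when $mk<\operatorname{rank}\Gamma$.

Suppose $mk\ge\operatorname{rank}\Gamma$, and take $g^i=S^{ik}w$. Then $\mathcal U$ is spanned by the first $mk$ rows of $\Gamma$. Once a row is a combination of the preceding ones, applying $S$ shows that all later rows are combinations of those same rows. Hence $\mathcal U$ is the whole row space. It is shift-invariant and $\sigma=0$, so convergence is geometric.

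For $k=1$, approximate a basis of an optimal $m$-dimensional space by finitely supported sequences $u^1,\dots,u^m$. Take $g^i=(0,u^i_0,u^i_1,\dots)$, so that $Sg^i=u^i$. As the approximation improves, the projections converge in operator norm, and $\sigma^2\to\sum_{i>m}\lambda_i^2$. ∎

## Proof of Theorem 2

### Upper bound

Put $e=V-\widehat V$ and $f=Z_a-\widehat Z_a$. Using $\mathcal LV=r$ and $\partial\mathcal L\,V+\mathcal LZ_a=0$, and regrouping the series, we get

$$Y^V-V(x_0)=\sum_{t\ge1}\gamma^t\big[e(x_t)-Pe(x_{t-1})\big],$$

$$Y^Z-Z_a(x_0)=\sum_{t\ge1}\gamma^t\big[\Lambda_te(x_t)+f(x_t)-(\Lambda_{t-1}Pe+\partial P\,e+Pf)(x_{t-1})\big].$$

In each bracket, the subtracted term is the conditional expectation of the rest given $x_0,\dots,x_{t-1}$ (compare the covariance formula of Huang and Jiang, 2020). The process $\Lambda_t$ is a martingale with increments bounded by $1$, so $\mathbb E\Lambda_t^2\le t$. Given the approximations, both estimators are therefore unbiased, and

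$$\mathrm{Var}\,Y^V\le H\|e\|_\infty^2,\qquad\mathrm{Var}\,Y^Z\le2H^2\|e\|_\infty^2+2H\|f\|_\infty^2 .\tag{11}$$

Let $\delta$ be the largest supremum-norm error among the approximations of $V,Z_1,\dots,Z_{m-1}$. Initially $\delta\le H^2$. By (3) and (11), a stage multiplies $\mathbb E\delta^2$ by at most $C/M$. For a large fixed $M$, we can thus estimate $Z_1(x^\star),\dots,Z_{m-1}(x^\star)$ from $\lfloor N/2\rfloor$ trajectories with mean squared error $O(\rho^N)$.

For the other $d+1-m$ coordinates, use the plain estimator $\sum_t\gamma^t\Lambda_tr(x_t)$ on the remaining trajectories. Its second moment is at most

$$\Big(\sum_t\gamma^t\sqrt t\Big)^2\le H\sum_tt\gamma^t\le H^3.$$

This proves (ii).

### Lower bound

**A Gambler's ruin game.** Let $L=\lfloor\sqrt H\rfloor\ge\sqrt H/2$. The game with direction $v\in[-1,1]^d$ is played on $\{-L,\dots,L\}$. Interior states have zero reward. From them the chain moves up with probability $(1+\langle v,\alpha\rangle)/2$, and down otherwise.

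Let $\tau$ be the time needed to reach $\pm L$ from $0$, and let $q=\mathbb E\gamma^\tau$ at $\alpha=0$. Since $\mathbb E\tau=L^2\le H$, Jensen's inequality gives $q\ge\gamma^H\ge1/4$. The scores along a path that exits at $\pm L$ sum to $\pm Lv$. So if the two ends have values $V_\pm$ and gradients $Z_\pm$, the center has

$$V(0)=\frac q2(V_++V_-),\qquad Z(0)=\frac q2(Z_++Z_-)+\frac{qL}2(V_+-V_-)\,v.\tag{12}$$

**Two games with the same statistics.** For $z=(z_0,\bar z)\in[-1,1]\times[-1,1]^d$, let $G(z)$ be the game with direction $\bar z$ whose ends $\pm L$ are absorbing with rewards $(z_0\pm1)/2$. By (12), its center has value $qHz_0/2$ and gradient $qLH\bar z/2$.

Let $F(z)\in\mathbb R^m$ be the vector of statistics at a state of zero reward that moves surely to the center of $G(z)$. At $\alpha=0$ the law of the path does not depend on $z$, and the rewards and scores are continuous in $z$. Hence $F$ is continuous.

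Let $E\subseteq\mathbb R^{d+1}$ consist of the vectors of values at $0,\dots,d$ of polynomials of degree at most $m$. It has dimension $m+1$, and a nonzero $p\in E$ has at most $m$ zero coordinates. Divide $p$ by the $(m+1)$-th smallest absolute value of its coordinates, and clip each coordinate to $[-1,1]$. The result $z(p)$ is continuous and odd in $p$, and at least $d+1-m$ of its coordinates equal $\pm1$.

The Borsuk–Ulam theorem states that a continuous map from the $m$-sphere to $\mathbb R^m$ takes the same value at some pair of antipodal points. Apply it to $p\mapsto F(z(p))$ on the unit sphere of $E$. We obtain $z$ with $F(z)=F(-z)$ and with at least $d+1-m$ coordinates equal to $\pm1$.

**The chain.** Choose $v\in\{-1,1\}^d$ with $v_az_0z_a\ge0$ for $1\le a\le d$. Let $x^\star$ be the center of an initial game with direction $v$ and zero rewards. Its lower end is absorbing. Its upper end moves uniformly to one of $B$ *probe* states of zero reward. Probe $i$ moves surely to the center of $G(b(i)z)$, where $b$ is a table of mean $\theta$ as in Lemma 1, with $D=c_1=1$. Both $G(z)$ and $G(-z)$ are part of the state space, and (6) holds.

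The statistics equal $F(z)$ at every probe. They can therefore depend on the table only at the $2L$ states of the initial game other than its lower end. So they lie in a fixed space of dimension at most $m+2L$. If the statistics are linear, they are affine in $\theta$ at those states, and dimension $2m$ suffices.

Only the rows of the probes depend on the table, and a walk visits at most one probe. The upper end of the initial game has value $\gamma^2\theta qHz_0/2$ and gradient $\gamma^2\theta qLH\bar z/2$. By (12),

$$Z(x^\star)=\frac{\gamma^2q^2LH}{4}\,\theta\,(\bar z+z_0v).$$

The leading factor is at least $2^{-9}H^{3/2}$. Moreover,

$$\|\bar z+z_0v\|^2=\sum_{a=1}^d(|z_a|+|z_0|)^2\ge d+1-m.$$

Indeed, if $|z_0|=1$ the sum is at least $d$, and otherwise at least $d+1-m$ of $z_1,\dots,z_d$ equal $\pm1$. Projecting an estimate of $Z(x^\star)$ onto the direction $\bar z+z_0v$ gives an estimate of $\theta$. Lemma 1 with $\eta\to0$ proves (i) for $k=1$.

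**Look-ahead.** Suppose that the statistics are linear combinations of $V,Z_1,\dots,Z_d$. Before each probe, insert its own deterministic path of $k-1$ states of zero reward. At distance $j$ before a probe, the statistics equal $\gamma^jF(z)$, which does not depend on the table. Inspections in the initial game do not reach the rows of the probes. A walk thus still reads at most one entry, while $Z(x^\star)$ is multiplied by $\gamma^{k-1}$. ∎

## Proof of Theorem 3

**Upper bound.** By (3), $\|V-\mathcal AV\|_\infty\le(J+1)\varepsilon_V$, and likewise for $Z$. Run one stage with $M=\lceil\sqrt N\rceil$. The plain estimators have uniformly bounded variances, so

$$\mathbb E\|V-\widehat V\|_\infty^2\le(J+1)^2\varepsilon_V^2+o(1),\qquad\mathbb E\|Z-\widehat Z\|_\infty^2\le(J+1)^2\varepsilon_Z^2+o(1).$$

Average $Y^Z$ over $N-JM$ further trajectories from $x^\star$ and apply (11).

**Lower bound.** Keep $L$ and $q$ from the previous proof. Use Lemma 1 with $D=L^2$ and $c_t=1/L$. Let $x^\star$ be the center of a game with direction $v=1$ whose lower end is absorbing. Its upper end is the entrance of the first of $D$ blocks. In block $t$, the chain makes four moves.

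1. It goes from the entrance to a uniform probe $(t,i)$.
2. It goes surely to the state $(t,\xi)$, where $\xi=b_t(i)$.
3. With probability $(1\pm\alpha)/2$, it goes to a state with reward $\xi(\varepsilon_V\pm\varepsilon_Z)/2$.
4. It goes to the next entrance, or to an absorbing state if $t=D$.

All other rewards are zero, so (6) holds. A walk reads at most one entry of each table.

Given $\xi$, the expected reward of a block is $\xi(\varepsilon_V+\alpha\varepsilon_Z)/2$. For every $\alpha$, the value function is therefore affine in $\theta$ with coefficients independent of the tables, except for an added term $\gamma^2b_t(i)(\varepsilon_V+\alpha\varepsilon_Z)/2$ at probe $(t,i)$. Evaluating and differentiating at $\alpha=0$, we obtain fixed functions $f_1,\dots,f_4$ such that

$$\|V-f_1-\theta f_2\|_\infty\le\varepsilon_V,\qquad\|Z-f_3-\theta f_4\|_\infty\le\varepsilon_Z .$$

Let $\mathcal F$ be their span.

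The first entrance has value $K\theta\varepsilon_V$ and gradient $K\theta\varepsilon_Z$, where

$$K=\frac1{2L}\sum_{t=1}^{L^2}\gamma^{4t-1}\ge\frac L2\gamma^{4H}\ge2^{-9}L.$$

By (12), $Z(x^\star)=\frac q2K(\varepsilon_Z+L\varepsilon_V)\,\theta$. The coefficient of $\theta$ is at least $2^{-14}(\sqrt H\varepsilon_Z+H\varepsilon_V)\ge2^{-14}\sqrt\Delta$. Lemma 1 with $\eta\to0$ completes the proof. ∎

## References

De Asis, K., Chan, A., Pitis, S., Sutton, R. S., and Graves, D. (2020). Fixed-horizon temporal difference methods for stable reinforcement learning. In *Proceedings of AAAI*.

DeVore, R. A., Howard, R., and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Mathematica*, 63:469–478.

Fedus, W., Gelada, C., Bengio, Y., Bellemare, M. G., and Larochelle, H. (2019). Hyperbolic discounting and learning over multiple horizons. arXiv:1902.06865.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

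Gobet, E. and Maire, S. (2005). Sequential control variates for functionals of Markov processes. *SIAM Journal on Numerical Analysis*, 43(3):1256–1275.

Halton, J. H. (1994). Sequential Monte Carlo techniques for the solution of linear systems. *Journal of Scientific Computing*, 9:213–257.

Henderson, S. G. and Glynn, P. W. (2002). Approximating martingales for variance reduction in Markov process simulation. *Mathematics of Operations Research*, 27(2):253–271.

Huang, J. and Jiang, N. (2020). From importance sampling to doubly robust policy gradient. In *Proceedings of ICML*. arXiv:1910.09066.

Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. In *Proceedings of ICML*.

Kallus, N. and Uehara, M. (2020). Statistically efficient off-policy policy gradients. In *Proceedings of ICML*.

Kollman, C., Baggerly, K., Cox, D., and Picard, R. (1999). Adaptive importance sampling on discrete Markov chains. *The Annals of Applied Probability*, 9(2):391–412.

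Munos, R. (2005). Geometric variance reduction in Markov chains. Application to value function and gradient estimation. In *Proceedings of AAAI*. Extended version in *Journal of Machine Learning Research*, 7:413–427, 2006.

Peller, V. V. (2003). *Hankel Operators and Their Applications*. Springer.

Rowland, M., Dadashi, R., Kumar, S., Munos, R., Bellemare, M. G., and Dabney, W. (2019). Statistics and samples in distributional reinforcement learning. In *Proceedings of ICML*.

Xu, Y. (2026). When can an infinite-stream evaluation support dynamic programming? Compatibility, recursive compression, and generalized summation. arXiv:2610.02842.
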